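# Convergence of Meta-Learning with Arbitrarily Long Cross-Entropy Inner Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

ANIL adapts the head of a network to each task by $N$ steps of gradient descent. Its convergence theory requires either a strongly convex inner loss or an inner stepsize of order $1/N$. In few-shot classification neither holds: the inner loss is the unregularized cross-entropy, which has no minimizer, and the stepsize is constant. We analyze this setting for separable support sets.

For a linear head with margin $\gamma$, the worst-case meta gradient is $\Theta(\gamma^{-2}\log^{3/2}N)$ and the worst-case smoothness is $\Theta(\gamma^{-4}\log^3N)$. For nonconvex heads of depth $D$ with a sufficiently large initialization, both quantities are at most $\exp(O(\log^{1-1/D}N))=N^{o(1)}$, and this growth is attained. A stationary point of the $N$-step objective can therefore be found with $\mathrm{polylog}(N)$ and $N^{o(1)}$ derivative evaluations, respectively, inner loops included.

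We also show that the implicit bias of gradient descent can be differentiated. For every locally Lipschitz feature map and almost every parameter giving separable features, the meta gradient of a linear head, divided by $\log N$, converges to the hypergradient of a hard-margin support vector machine (SVM).

## 1 Introduction

Model-agnostic meta-learning (MAML; Finn et al., 2017) trains a model so that gradient descent on a new task performs well. ANIL (Raghu et al., 2020) restricts this adaptation to a head $w$ and shares a feature extractor $\phi$ across tasks. Both methods differentiate through the inner loop, so a basic question is how its length $N$ affects meta-training.

Ji et al. (2020) answered this question for two geometries. With a $\mu$-strongly convex inner loss, the meta objective is smooth uniformly in $N$, with constants polynomial in $1/\mu$. With a nonconvex inner loss, their guarantee needs a stepsize $\alpha=O(1/N)$, and they recommend short inner loops. Some restriction is unavoidable for general smooth losses. The convex loss $-\phi w$ gives $\partial w_N/\partial\phi=\alpha N$, and the loss $\cos w$ gives $\partial w_N/\partial w_0=(1+\alpha)^N$ at the origin.

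The usual form of ANIL falls outside both results. A few-shot support set is typically separable, so the cross-entropy has no minimizer and its curvature tends to zero along the inner loop. The experiments of Ji et al. add an $\ell_2$ penalty to obtain strong convexity. We show that the unpenalized problem has a geometry of its own, in which long inner loops are benign even without convexity.

### 1.1 Summary of Contributions

- **Convergence rate.** For a linear head we determine the worst-case gradient and smoothness of the meta objective, up to absolute constants, in both $N$ and the margin. For deep heads, including full MAML, we obtain sharp subpolynomial growth at a stepsize independent of $N$.
- **Computational complexity.** Inner steps can be merged on a geometric grid with little change to the meta gradient. The total cost of optimizing the $N$-step objective is then polylogarithmic in $N$ for linear and homogeneous heads, and $N^{o(1)}$ for smooth multilayer heads. The earlier bounds are linear or quadratic in $N$.
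- **Limit of the meta gradient.** As $N\to\infty$, the feature gradient of ANIL becomes that of a bilevel problem with an SVM at the lower level. We assume neither independent support vectors nor strict complementarity.

Technically, derivatives of the cross-entropy are bounded by the loss itself, so the accumulated loss replaces $N$ as the effective depth of the inner loop. The exponent $3/2$ and the limit theorem come from an energy inequality for the differentiated iteration. For deep heads, we charge negative curvature to the length of the inner path.

### 1.2 Related Works

**Theory for MAML-type approaches.** Fallah et al. (2020) treat one inner step. Ji, Yang and Liang (2022) treat $N$ steps, with constants exponential in $\alpha N$. The closest work is Ji et al. (2020), whose plan of bounding smoothness and then analyzing the outer loop we follow. Collins et al. (2022) study representation learning with squared loss. Lee et al. (2019) use an SVM as the base learner, and Theorem 2 connects ANIL to that approach.

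**Unrolled differentiation.** Convergence of the derivatives of an iterative solver has been studied by Gilbert (1992), Mehmood and Ochs (2020), Grazzi et al. (2020), Scieur et al. (2022), Pauwels and Vaiter (2023), and Mehmood et al. (2026). These works concern iterates with a finite limit, and most use contraction. Our iterates diverge.

**Implicit bias.** Soudry et al. (2018) proved that gradient descent on separable data grows like $\log N$ times the SVM solution. To our knowledge, the corresponding statement for derivatives has not been proved. We borrow several tools:

- comparator and perceptron arguments (Ji and Telgarsky, 2019; Shamir, 2021);
- generalized self-concordance (Bach, 2010);
- the smoothed margin of homogeneous and nearly homogeneous networks (Lyu and Li, 2020; Cai et al., 2025);
- bounding negative curvature by the loss (Taheri and Thrampoulidis, 2024);
- growing stepsizes, which Nacson et al. (2019) used to maximize the margin faster.

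**Notations.** Norms are Euclidean or operator norms unless marked. A dot denotes differentiation along a fixed unit direction of $z=(w,\phi)$. Vectors $a_j$ *have margin* $\gamma$ if some unit vector $v$ satisfies $\langle a_j,v\rangle\ge\gamma$ for all $j$.

## 2 Problem Formulation and Algorithms

A task $i\sim p_{\mathcal T}$ has $Y\ge2$ classes, a support set $\mathcal S_i$ of $n$ examples, and a query set $\mathcal D_i$. For each pair $j$ of an example and a wrong class, the *gap* $m_j(w,\phi)$ is the correct logit minus the logit of that class. With $J_s$ the pairs belonging to example $s$, the inner loss is

$$L_{\mathcal S_i}(w,\phi)=\Psi(m(w,\phi)),\qquad \Psi(m)=\sum_{s=1}^n\log\Big(1+\sum_{j\in J_s}e^{-m_j}\Big).$$

The outer loss $L_{\mathcal D_i}$ is the average cross-entropy on the query set. Over a closed convex set $\Theta$, we minimize

$$L^{meta}(w,\phi)=\mathbb E_i f_i(w,\phi),\qquad f_i(w,\phi)=L_{\mathcal D_i}(w^i_N,\phi),\tag{1}$$

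where $w^i_0=w$ and $w^i_{t+1}=w^i_t-\alpha\nabla_wL_{\mathcal S_i}(w^i_t,\phi)$. MAML is the case in which $\phi$ is empty.

### 2.1 ANIL Algorithm

For $h\in[0,1]$, define a grid by $t_0=0$ and

$$t_{l+1}=\min\{N,\ t_l+\max\{1,\lfloor ht_l\rfloor\}\}.$$

**Algorithm 1.** Start at $z_0\in\Theta$. For $k=0,\dots,K-1$:

1. Sample $B$ independent tasks.
2. For each task, start from $z_k$ and take one inner gradient step of size $\alpha(t_{l+1}-t_l)$ per grid interval.
3. Back-propagate the query losses through these steps, and let $g_k$ be the average gradient.
4. Set $z_{k+1}=\mathrm{Proj}_\Theta(z_k-\beta g_k)$.

Return one of $z_0,\dots,z_{K-1}$ uniformly at random.

For $h=0$ this is ANIL with a projection. For $h>0$ the grid has $O(h^{-1}\log 2N)$ intervals, because grid points beyond $1/h$ grow by a factor of at least $1+h/2$ until they reach $N$. Accuracy always refers to the original objective (1).

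### 2.2 Technical Assumptions and Definitions

**Definition 1.** Let $\mathcal G(z)=\beta^{-1}\big(z-\mathrm{Proj}_\Theta(z-\beta\nabla L^{meta}(z))\big)$. For $\epsilon\in(0,1]$, a random point $z$ is *$\epsilon$-accurate* if $\mathbb E\|\mathcal G(z)\|^2\le\epsilon$.

When the projection is inactive, $\mathcal G$ is the meta gradient.

For a linear head, $m_j=\langle a_j(\phi),w\rangle$. Here $a_j=(e_y-e_c)\otimes x(\phi)$ for an example with feature vector $x(\phi)$, label $y$ and wrong class $c$.

**Assumption 1 (linear head).** The stepsize satisfies $\alpha\le1/n$. For every task and every $(w,\phi)\in\Theta$:

- $\|w\|\le r$;
- all support and query vectors $a_j$ are $C^2$, with $\|a_j\|,\|Da_j\|,\|D^2a_j\|\le1$;
- the vectors $a_j(\phi)$ of the support set have margin $\gamma>0$.

The unit bounds are a normalization of $w$ and $\phi$. Suppose the $n$ support features form a matrix $X$ of full column rank with least singular value $\sigma_0$. Multiplying the one-hot label matrix by $X^+$ gives a head with all gaps equal to one and Frobenius norm at most $\sqrt n/\sigma_0$. The margin is then at least $\sigma_0/\sqrt n$ for every labeling. This can be enforced for all $\phi$ by giving each support example a private coordinate of size $\sigma_0$, as in Freund and Schapire (1999).

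**Assumption 2 (deep head).** There are an integer $D\ge2$, a number $\nu\in\{0,D-1\}$, and constants $C\ge1$, $q\ge0$ with the following property. For every task, every admissible $\phi$ and every $w$, each gap is $C^3$ and, with $\rho=\max\{1,\|w\|\}$,

$$\|\nabla_wm_j\|\le C\rho^{D-1},\qquad \|\nabla_w^2m_j\|\le C\rho^{D-2+\nu},\qquad \langle w,\nabla_wm_j\rangle\ge D\,m_j-C\rho^{D-1}.$$

Its derivatives in $(w,\phi)$ of orders $0$ to $3$ are at most $C\rho^q$.

Suppose the features have bounded derivatives of orders $0$ to $3$. Then smooth $D$-homogeneous heads, such as deep linear heads, satisfy Assumption 2 with $\nu=0$. Networks with $D$ layers, biases, and softplus, GELU or SiLU activations satisfy it with $\nu=D-1$ (Appendix D.1).

**Assumption 3 (deep initialization).** There are $\gamma\in(0,1]$ and $R\ge R_*$ such that, for every task and every $(w,\phi)\in\Theta$:

- $\|w\|\le R$ and $L_{\mathcal S_i}(w,\phi)\le\gamma^2R^D/4$;
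- the vectors $\nabla_wm_j(w',\phi)$ of the support set have margin $\gamma R^{D-1}$ whenever $\|w'-w\|\le\gamma R$.

Moreover $\alpha\le[8nC^2(4R)^{2D-2}]^{-1}$. The threshold $R_*=R_*(C,D,\gamma)$ is defined in Appendix D.2.

Assumption 3 does not involve $N$ and does not confine the iterates. It holds for a large initialization with a small last layer and well-conditioned last hidden features (Appendix D.1).

## 3 Convergence Analysis of ANIL

### 3.1 Convergence Analysis under Convex Inner-Loop Geometry

Put $\ell=1+r+\log(YN)$ and $\Gamma=\ell^{3/2}/\gamma^2$.

**Proposition 1.** Under Assumption 1, for every task and every point of $\Theta$,

$$\|\nabla f_i\|=O(\Gamma),\qquad\|\nabla^2f_i\|=O(\Gamma^2),$$

with absolute constants. Conversely, for all $\gamma\le1/4$ and $N\ge\gamma^{-4}$, there is a 2-way 1-shot task satisfying Assumption 1 with $r=0$ for which these norms are $\Omega(\Gamma)$ and $\Omega(\Gamma^2)$ at some point.

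**Theorem 1.** Suppose Assumption 1 holds, and take $\beta=c/\Gamma^2$ for a suitable absolute constant $c$.

1. ANIL ($h=0$) returns a point with
$$\mathbb E\|\mathcal G(z)\|^2=O\Big(\frac{\ell^4}{\gamma^5K}+\frac{\ell^3}{\gamma^4B}\Big).$$
2. With $h=\sqrt\epsilon/\mathrm{poly}(n,\ell,1/\gamma)$, Algorithm 1 finds an $\epsilon$-accurate point of (1) using $\mathrm{poly}(n,\ell,1/\gamma)\,\epsilon^{-5/2}$ gradients and Hessian-vector products in total.

Thus squaring the length of the inner loop changes these bounds by only a constant factor.

### 3.2 Limit of the Meta Gradient

Fix a task and a linear head. Where the support set is separable, define

$$\hat w(\phi)=\arg\min\{\|w\|^2:\ \langle a_j(\phi),w\rangle\ge1\text{ for all support pairs }j\},$$

$$L^{svm}(\phi)=\frac1{|\mathcal D|}\sum_{s\in\mathcal D}\max\Big\{0,\ \max_{j\in J_s}-\langle a_j(\phi),\hat w(\phi)\rangle\Big\}.$$

These are the hard-margin multiclass SVM and its perceptron loss on the query set.

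**Theorem 2.** Let all support and query vectors $a_j(\cdot)$ be locally Lipschitz, with $\|a_j\|\le1$. For almost every $\phi$ at which the support set is separable, $\hat w$ and $L^{svm}$ are differentiable. At these points, for every initialization $w$ and every $\alpha\in(0,1/n]$,

$$\frac1{\log N}\frac{\partial w_N}{\partial\phi}=\frac{\partial\hat w}{\partial\phi}+O\Big(\frac{\log\log N}{\sqrt{\log N}}\Big),\qquad \frac{\nabla_\phi f}{\log N}=\nabla L^{svm}+O\Big(\frac{\log\log N}{\sqrt{\log N}}\Big),$$

whereas $\|\nabla_wf\|\le1$. The constants may depend on the task, $\phi$, $w$ and $\alpha$.

The exceptional set is null in the space of *parameters*. The theorem therefore covers ReLU feature extractors, including those whose features are degenerate for every $\phi$. For a finite task pool, the leading term of the meta gradient is independent of the head initialization and of the inner stepsize.

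### 3.3 Convergence Analysis under Nonconvex Inner-Loop Geometry

We write $\mathcal P_N$ for any quantity bounded by

$$c\,(\log 3N)^c\quad\text{if }\nu=0,\qquad\qquad\exp\big(c\,(\log 3N)^{1-1/D}\big)\quad\text{if }\nu=D-1,$$

where $c$ depends only on $C,D,q,\gamma,R,n,Y$. In both cases $\mathcal P_N\le N^{o(1)}$.

**Proposition 2.** Under Assumptions 2 and 3, $\|\nabla f_i\|$ and $\|\nabla^2f_i\|$ are at most $\mathcal P_N$ on $\Theta$.

Conversely, fix $D\ge2$. For $\nu=D-1$, some instance of these assumptions has $\|\nabla f\|\ge\exp(c'\log^{1-1/D}N)$ for a constant $c'>0$ and all large $N$. For $\nu=0$ and any $k>0$, some instance has $\|\nabla f\|\ge\log^kN$ for all large $N$.

**Theorem 3.** Suppose Assumptions 2 and 3 hold. With a suitable $\beta=1/\mathcal P_N$, ANIL returns a point with

$$\mathbb E\|\mathcal G(z)\|^2\le\mathcal P_N\Big(\frac1K+\frac1B\Big).$$

With a suitable $h=\sqrt\epsilon/\mathcal P_N$, Algorithm 1 finds an $\epsilon$-accurate point of (1) using $\mathcal P_N\,\epsilon^{-5/2}$ gradients and Hessian-vector products in total.

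### 3.4 Complexity Comparison of Different Geometries

The table shows the dependence on $N$ and $\epsilon$. In the last three rows, the total uses the merged grid.

| Inner loop | Stepsize | Sampled tasks | Total evaluations |
|---|---|---|---|
| Strongly convex (Ji et al., 2020) | constant | $\mu^{-5}\epsilon^{-2}$ | $N\mu^{-5}\epsilon^{-2}$ |
| Nonconvex (Ji et al., 2020) | $O(1/N)$ | $N\epsilon^{-2}$ | $N^2\epsilon^{-2}$ |
| Cross-entropy, linear head | constant | $\epsilon^{-2}\log^7N$ | $\epsilon^{-5/2}\,\mathrm{polylog}\,N$ |
| Cross-entropy, homogeneous head | constant | $\epsilon^{-2}\,\mathrm{polylog}\,N$ | $\epsilon^{-5/2}\,\mathrm{polylog}\,N$ |
| Cross-entropy, smooth network | constant | $N^{o(1)}\epsilon^{-2}$ | $N^{o(1)}\epsilon^{-5/2}$ |

The first two rows allow general losses and need no separability, so our results do not contain them. Within our setting, convexity makes the exponent of $\log N$ universal, but it is not needed for subpolynomial growth.

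## 4 Conclusion

For separable classification, meta-learning tolerates very long inner loops without regularization or vanishing stepsizes. With a linear head, its feature gradient approaches that of an SVM base learner.

The results have three limits. The rates assume a margin throughout $\Theta$. The deep-head rate needs smooth activations and a large initialization. Our lower bounds concern derivatives of the meta objective and are not oracle lower bounds.

# Supplementary Materials

We drop the task index and write $L=L_{\mathcal S}$. Gradients of $L$ are taken in $w$. Let

$$p=-\nabla\Psi,\qquad G=\sum_jp_j,\qquad H=\nabla^2\Psi,\qquad\|x\|_H^2=x^\top Hx.$$

A subscript $t$ means evaluation at $w_t$.

## A Auxiliary Lemmas

**Lemma 1.**

(a) We have $p>0$, $1-e^{-\Psi}\le G\le\min\{n,\Psi\}$, and $G(m+x)\le e^{2\|x\|_\infty}G(m)$.

(b) We have $0\le\|x\|_H^2\le\sum_jp_jx_j^2\le G\|x\|_\infty^2$ and $|D^3\Psi[x,y,y']|\le2\|x\|_\infty\|y\|_H\|y'\|_H$.

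(c) Suppose $\alpha G_0\le1$ and $L_{t+1}\le L_t-\frac\alpha2g^2G_t^2$ for all $t$, where $0<g\le1$. Then
$$\alpha G_t\le\frac{4(1+L_0)^2}{g^2(t+1)}.$$

*Proof.* The number $p_j$ is a softmax probability. If example $s$ has loss $\Psi_s$, then $G=\sum_s(1-e^{-\Psi_s})$. These two facts give (a).

Extend each vector by a zero coordinate for the correct class. The second and third derivatives of $\Psi_s$ are then the covariance and minus the third joint central moment under the softmax distribution. The bound $|x_j-\mathbb Ex|\le2\|x\|_\infty$ and Cauchy–Schwarz give (b).

For (c), part (a) gives $G_t\ge L_t/(1+L_0)$. Hence $L_{t+1}^{-1}-L_t^{-1}\ge\alpha g^2/(2(1+L_0)^2)$. Sum over $t$ and use $G_t\le L_t$. ∎

Let $V=\alpha\nabla L=-\alpha\sum_jp_j\nabla_wm_j$, viewed as a function of $(w,\phi)$. Suppose $Q\ge1$ bounds the first and second derivatives of all $m_j$ and $\nabla_wm_j$ at a point. By Lemma 1(b) and the chain rule,

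$$\|V\|,\ \|DV\|,\ \|D^2V\|=O(\alpha GQ^3).\tag{2}$$

For $P\ge2+\log N$, call an inner loop *$P$-tame* if there are $\kappa_t\ge0$ with $\exp(\sum_{t<N}\kappa_t)\le P$ such that:

- for $t<N$ and $\|w-w_t\|\le1/P$, we have $\|V\|,\|DV\|,\|D^2V\|\le P/(t+1)$ and $\partial_wV\succeq-\kappa_tI$;
- $\partial_wV(w_t)\preceq I$ for $t<N$;
- the first two derivatives of $L_{\mathcal D}$ are at most $P$ for $\|w-w_N\|\le1/P$.

**Lemma 2.** For a $P$-tame inner loop, $\|\nabla f\|\le P^5$ and $\|\nabla^2f\|\le P^{13}$. If $h\le P^{-7}$, the gradient computed on the grid is within $hP^{15}$ of $\nabla f$.

*Proof.* **Step 1: the exact loop.** Any product of consecutive matrices $I-\partial_wV(w_t)$ has norm at most $P$. Also $\sum_{t<N}(t+1)^{-1}\le P$. With $\dot z_t=(\dot w_t,\dot\phi)$,

$$\dot w_{t+1}=(I-\partial_wV)\dot w_t-\partial_\phi V\dot\phi,\qquad\ddot w_{t+1}=(I-\partial_wV)\ddot w_t-D^2V[\dot z_t,\dot z_t].$$

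Therefore $\|\dot z_t\|\le1+P+P^3\le P^4$ and $\|\ddot w_t\|\le P^{11}$. The chain rule gives the first two claims.

**Step 2: one grid interval.** The two loops coincide up to the first grid point with $ht\ge1$. Consider an interval $[t,t+b)$ from that point on, and put $\tau=b/(t+1)\le h$. The numbers $\tau$ sum to at most $2P$.

For $t'$ in the interval, $\|w_{t'}-w_t\|\le P\tau\le1/(2P)$ and $\|\dot w_{t'}-\dot w_t\|\le P^5\tau$. Summing the exact steps gives

$$\|w_{t+b}-w_t+bV(w_t)\|\le P^2\tau^2,\qquad\|\dot w_{t+b}-\dot w_t+b\,DV(w_t)\dot z_t\|\le2P^6\tau^2.$$

The ball of radius $1/(2P)$ about $w_t$ lies within $1/P$ of every $w_{t'}$. On this ball,

$$-\Big(\sum_{t'}\kappa_{t'}\Big)I\preceq b\,\partial_wV\preceq I,\qquad\text{so}\qquad\|I-b\,\partial_wV\|\le\exp\Big(\sum_{t'}\kappa_{t'}\Big).$$

**Step 3: accumulation.** Let $\tilde w$ be the merged iterate. Induction over the grid gives

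$$\|\tilde w-w\|\le P\sum P^2\tau^2\le2hP^4\le1/(2P),$$

which keeps $\tilde w$ in the required balls. On each interval, the error $\dot{\tilde w}-\dot w$ is multiplied by $I-b\,\partial_wV(\tilde w)$ and receives an additional term of norm at most

$$P\tau\cdot2hP^4\cdot P^4+2P^6\tau^2\le3hP^9\tau.$$

Its final norm is at most $6hP^{11}$. The two meta gradients thus differ by at most $6hP^{12}+2hP^9\le hP^{15}$. ∎

The next lemma is the standard analysis of projected SGD (Ghadimi et al., 2016), with a bias added.

**Lemma 3.** Suppose $\|\nabla f_i\|\le M_1$ and $\|\nabla^2f_i\|\le M_2$ on $\Theta$, and each computed task gradient has error at most $\delta$. With $\beta=1/(2M_2)$,

$$\mathbb E\|\mathcal G(z)\|^2\le\frac{16M_2L^{meta}(z_0)}K+\frac{12M_1^2}B+12\delta^2.$$

*Proof.* Put $e_k=g_k-\nabla L^{meta}(z_k)$ and $d_k=(z_k-z_{k+1})/\beta$. The projection satisfies $\langle g_k,d_k\rangle\ge\|d_k\|^2$ and $\|\mathcal G(z_k)-d_k\|\le\|e_k\|$. Smoothness gives

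$$L^{meta}(z_{k+1})\le L^{meta}(z_k)-\tfrac\beta4\|d_k\|^2+\tfrac\beta2\|e_k\|^2.$$

Hence $\|\mathcal G(z_k)\|^2\le\frac8\beta\big(L^{meta}(z_k)-L^{meta}(z_{k+1})\big)+6\|e_k\|^2$. Average over $k$, using $L^{meta}\ge0$ and $\mathbb E\|e_k\|^2\le2M_1^2/B+2\delta^2$. ∎

## B Proofs in Section 3.1: Convex Inner Loop

### B.1 Auxiliary Lemmas

Let $A$ have the vectors $a_j$ of the support set as rows, so that $w_{t+1}=w_t+\alpha A^\top p_t$. By Lemma 1, $0\preceq\alpha A^\top HA\preceq I$. Thus $L$ is convex and $1/\alpha$-smooth in $w$.

**Lemma 4.** For $t\le N$ we have $\|w_t\|\le4\ell/\gamma$. Moreover $U:=\sum_{t<N}\alpha G_t\le3\ell/\gamma^2$.

*Proof.* Let $v$ attain the margin. Put $\lambda=\ell/\gamma\ge1$ and $u=w_0+\lambda v$. Every gap at $u$ is at least $\log(YN)$, so $L(u)\le n/N$. Convexity and smoothness give

$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2+2\alpha(L(u)-L_{t+1}).$$

Therefore $\|w_t-u\|^2\le\lambda^2+2$ and $\|w_t-w_0\|\le3\lambda$. Finally, $\gamma U\le\langle w_N-w_0,v\rangle\le3\lambda$. ∎

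**Lemma 5 (energy inequality).** If $v_{t+1}=v_t-\alpha A^\top H_t(Av_t+b_t)+c_t$, then for every $T$,

$$\Big(\|v_T\|^2+\sum_{t<T}\alpha\|Av_t\|_{H_t}^2\Big)^{1/2}\le\|v_0\|+\Big(\sum_{t<T}\alpha\|b_t\|_{H_t}^2\Big)^{1/2}+\sum_{t<T}\|c_t\|.$$

*Proof.* Put $\zeta=Av+b$. Since $\alpha\|H^{1/2}A\|^2\le1$,

$$\|v-\alpha A^\top H\zeta\|^2\le\|v\|^2-2\alpha\langle Av,H\zeta\rangle+\alpha\|\zeta\|_H^2=\|v\|^2-\alpha\|Av\|_H^2+\alpha\|b\|_H^2.$$

Let $\mathcal E_T$ be the left side of the claim. The triangle inequality yields

$$\mathcal E_{t+1}\le\big(\mathcal E_t^2+\alpha\|b_t\|_{H_t}^2\big)^{1/2}+\|c_t\|.$$

Induct, using $\sqrt{(x+\sqrt y)^2+y'}\le x+\sqrt{y+y'}$ for $x,y,y'\ge0$. ∎

### B.2 Proof of Proposition 1

**Step 1: first derivative.** With $\dot m_t=A\dot w_t+\dot Aw_t$,

$$\dot w_{t+1}=\dot w_t-\alpha A^\top H_t(A\dot w_t+\dot Aw_t)+\alpha\dot A^\top p_t.\tag{3}$$

We have $\|\dot Aw_t\|_{H_t}^2\le G_t\|w_t\|^2$ and $\|\dot A^\top p_t\|\le G_t$. By Lemma 4, the right side of Lemma 5 is at most $1+(4\ell/\gamma)\sqrt U+U\le11\Gamma$. Consequently,

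$$\|\dot w_t\|=O(\Gamma),\qquad\|\dot m_t\|_\infty=O(\Gamma),\qquad\sum_{t<N}\alpha\|\dot m_t\|_{H_t}^2=O(\Gamma^2).\tag{4}$$

**Step 2: second derivative.** By Lemma 1(b), $D^3\Psi[\dot m_t,\dot m_t,\cdot]=H_tb'_t$ for a vector with $\|b'_t\|_{H_t}\le2\|\dot m_t\|_\infty\|\dot m_t\|_{H_t}$. Differentiating (3) shows that $\ddot w_t$ obeys the recursion of Lemma 5, with $\ddot w_0=0$ and

$$b_t=2\dot A\dot w_t+\ddot Aw_t+b'_t,\qquad c_t=\alpha\ddot A^\top p_t-2\alpha\dot A^\top H_t\dot m_t.$$

By (4), $\sum\alpha\|b_t\|_{H_t}^2=O(\Gamma^2U+\Gamma^4)=O(\Gamma^4)$. Since $\|\dot A^\top H_t\dot m_t\|\le\sqrt{G_t}\,\|\dot m_t\|_{H_t}$, Cauchy–Schwarz gives $\sum\|c_t\|=O(U+\Gamma\sqrt U)$. Hence $\|\ddot w_N\|=O(\Gamma^2)$.

Each query gap at $w_N$ therefore has first derivative $O(\Gamma)$ and second derivative $O(\Gamma^2)$. Applying Lemma 1 to each query example proves the upper bounds.

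**Step 3: lower bound.** Take $w=(u,v)$, $\Theta=\{0\}\times[-\gamma,\gamma]$, $\alpha=1/2$, and support vectors $a_\pm=(2\gamma\pm\phi,\pm\sigma)$. Here $\sigma\le1/2$ is chosen below. These vectors arise from the features $a_+/\sqrt2$ and $-a_-/\sqrt2$ with opposite labels, and Assumption 1 holds.

At $\phi=0$ we have $v_t=0$ and

$$u_{t+1}=u_t+2\gamma\pi_t,\qquad\pi_t=(1+e^{2\gamma u_t})^{-1}\le1/2.$$

This sequence does not depend on $\sigma$. It satisfies $e^{2\gamma u_{t+1}}\ge e^{2\gamma u_t}+2\gamma^2$, so $u_N\ge(\log N)/(4\gamma)$ when $N\ge\gamma^{-4}$. Choose $\sigma^2=\gamma/u_N$. Then $\sigma^2\sum_{t<N}\pi_t=1/2$.

The derivative $y_t=-\partial v_t/\partial\phi$ at $\phi=0$ satisfies

$$y_{t+1}=\big(1-\sigma^2\pi_t(1-\pi_t)\big)y_t+\sigma\pi_t(1-\pi_t)u_t.$$

Every product of the coefficients of $y_t$ is at least $1/2$. Since $u_{t+1}-u_t\le\gamma$,

$$y_N\ge\frac\sigma4\sum_{t<N}\pi_tu_t\ge\frac\sigma{16\gamma}(u_N^2-\gamma u_N)\ge\frac{u_N^{3/2}}{32\sqrt\gamma}\ge\frac{\log^{3/2}N}{256\gamma^2}.$$

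Use the single query vector $(0,1)$, so that $f=\log(1+e^{-v_N})$. By symmetry, $v_N$ is odd in $\phi$. Thus $\partial_\phi f=y_N/2$ and $\partial_\phi^2f=y_N^2/4$ at $\phi=0$. ∎

### B.3 Proof of Theorem 1

Lemma 4 gives $L^{meta}(z_0)\le\log Y+4\ell/\gamma\le5\ell/\gamma$. Part 1 follows from Proposition 1 and Lemma 3.

For part 2, the margin gives $\|\nabla L(w_t)\|\ge\gamma G_t$. Lemma 1(c) therefore applies with $g=\gamma$ and $L_0\le n\ell$. Within distance one of $w_t$ we have $G\le e^2G_t$, and (2) holds with $Q=O(\ell/\gamma)$. The query derivatives are polynomial in $\ell/\gamma$ as well.

The inner loop is thus $P$-tame with $\kappa_t=0$ and $P=\mathrm{poly}(n,\ell,1/\gamma)$. Take $h=\sqrt\epsilon/(6P^{15})$. By Lemmas 2 and 3, it suffices to use $K=O(\ell^4\gamma^{-5}/\epsilon)$ and $B=O(\ell^3\gamma^{-4}/\epsilon)$. Each task costs $O(h^{-1}\log2N)$ evaluations. ∎

## C Proof in Section 3.2: Limit of the Meta Gradient

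We use three classical facts.

- **Hoffman's bound** (Hoffman, 1952). For a fixed feasible linear system, the distance to its solution set is at most a constant times the violation.
- **Stepanov's theorem** (Federer, 1969). If a map on an open Euclidean set satisfies $\limsup_{x'\to x}\|g(x')-g(x)\|/\|x'-x\|<\infty$ everywhere, it is differentiable almost everywhere.
- **The density theorem** (Federer, 1969). Almost every point of any set $Z$ has outer density one. At such a point, a map that is differentiable there and vanishes on $Z$ nearby has derivative zero.

At a separable $\phi$, let $\mathcal I=\{j:\langle a_j,\hat w\rangle=1\}$. A *multiplier* is a vector $\lambda\ge0$ supported on $\mathcal I$ with $A^\top\lambda=\hat w$. Multipliers exist and satisfy $\|\lambda\|_1=\|\hat w\|^2$. Let $F$ be the union of their supports. By averaging, some multiplier $\lambda^\circ$ has support exactly $F$.

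**Step 1: the SVM is differentiable almost everywhere.** Fix a separable $A$. For each index set $\mathcal I'$, consider the linear system in $(w,\lambda)$ given by

$$w=A^\top\lambda,\qquad\lambda\ge0,\qquad Aw\ge\mathbf 1,\qquad\lambda_j=0\ \ (j\notin\mathcal I'),\qquad\langle a_j,w\rangle=1\ \ (j\in\mathcal I').$$

Every solution has $w=\hat w(A)$, by the optimality conditions.

For $A'$ near $A$, the solution and multipliers of $A'$ are uniformly bounded. They violate the system for their own active set by $O(\|A'-A\|)$. An infeasible system has violation bounded away from zero on bounded sets, so this system is feasible when $A'$ is close enough. Hoffman's bound gives $\|\hat w(A')-\hat w(A)\|=O(\|A'-A\|)$. By Stepanov's theorem, $\hat w(\phi)$ and all $a_j(\phi)$ are differentiable almost everywhere.

**Step 2: two identities.** Partition the separable parameters into finitely many sets $Z$ according to $\mathcal I$, $F$, and a choice of indices $F_0\subseteq F$ forming a basis of $\mathrm{span}\{a_j:j\in F\}$. Fix a point $\phi$ of differentiability that has outer density one in its set $Z$. Fix a direction in $\phi$, and let $\xi$ be the derivative of $\hat w$ along it.

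For $j\in\mathcal I$, the function $\langle a_j,\hat w\rangle-1$ vanishes on $Z$. Hence

$$(A\xi+\dot A\hat w)_j=0\qquad(j\in\mathcal I).\tag{5}$$

Let $\Pi(\phi')$ project onto the orthogonal complement of $\{a_j(\phi'):j\in F_0\}$. It is differentiable at $\phi$, because these vectors are independent. For any fixed multiplier $\lambda$ at $\phi$, the map $\Pi(\phi')\big(\hat w(\phi')-A(\phi')^\top\lambda\big)$ vanishes on $Z$. Its second factor vanishes at $\phi$, so differentiation gives

$$\xi-\dot A^\top\lambda\in\mathrm{span}\{a_j:j\in F\}.\tag{6}$$

**Step 3: an approximate trajectory.** We claim there is a vector $y$ with $\langle a_j,y\rangle=0$ on $F$ and $\langle a_j,y\rangle\ge1$ on $\mathcal I\setminus F$.

For $j\in\mathcal I\setminus F$, the vector $-a_j$ lies outside the closed cone $\mathrm{cone}\{a_k:k\in\mathcal I\}+\mathrm{span}\{a_k:k\in F\}$. Otherwise, adding a small multiple of the resulting linear relation to $\lambda^\circ$ would give a multiplier positive at $j$. Separate $-a_j$ from this cone, sum the separating vectors over $j$, and rescale. This proves the claim.

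The function

$$u\mapsto\sum_{j\in F}\big(\alpha e^{-\langle a_j,u\rangle}+\lambda^\circ_j\langle a_j,u\rangle\big)$$

is coercive on $\mathrm{span}\{a_j:j\in F\}$. Let $\bar u$ minimize it there. Define $\bar\lambda_j=\alpha e^{-\langle a_j,\bar u\rangle}$ on $F$ and $\bar\lambda_j=0$ elsewhere. Stationarity says that $\bar\lambda$ is a multiplier.

For $t\ge3$, put

$$\bar w_t=\hat w\log t+y\log\log t+\bar u.$$

Write $E_j(w)=e^{-\langle a_j,w\rangle}$, and note that $\|p-E\|_1\le\|E\|_1^2$. Considering $F$, $\mathcal I\setminus F$ and the inactive indices separately gives

$$\|\alpha E(\bar w_t)-\bar\lambda/t\|_1=O\Big(\frac1{t\log t}\Big),\qquad\bar w_{t+1}=\bar w_t-\alpha\nabla L(\bar w_t)+O\Big(\frac1{t\log t}\Big).\tag{7}$$

**Step 4: the softmax weights approach the multiplier.** Let $d_t=w_t-\bar w_t$ and $\omega_t=\alpha\langle\nabla L(w_t)-\nabla L(\bar w_t),d_t\rangle$. Cocoercivity gives $\omega_t\ge\alpha^2\|\nabla L(w_t)-\nabla L(\bar w_t)\|^2$. By (7),

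$$\|d_{t+1}\|\le(\|d_t\|^2-\omega_t)^{1/2}+O(1/(t\log t)).$$

The triangle inequality, used as in Lemma 5, yields

$$\Big(\|d_N\|^2+\sum_{t=3}^{N-1}\omega_t\Big)^{1/2}=O(\log\log N).$$

In particular, $w_t=\hat w\log t+O(\log\log t)$. It follows that $\|E(w_t)\|_1\le t^{-1}\mathrm{polylog}\,t$. It also follows that $E_j(w_t)=O(t^{-1-c})$ for $j\notin\mathcal I$ and some $c>0$. Therefore

$$\omega_t=\alpha\sum_j\big(E_j(w_t)-E_j(\bar w_t)\big)\big(\log E_j(w_t)-\log E_j(\bar w_t)\big)+O(t^{-3/2}).$$

For positive $x,x'$ we have $(x-x')^2\le(x+x')(x-x')(\log x-\log x')$. By Lemma 4 and (7), $\sum_{t=3}^{N-1}\alpha\|E(w_t)+E(\bar w_t)\|_1=O(\log N)$. Cauchy–Schwarz and (7) now give

$$\sum_{t=3}^{N-1}\|\alpha p_t-\bar\lambda/t\|_1=O(\varrho_N),\qquad\varrho_N:=\sqrt{\log N}\,\log\log N.\tag{8}$$

**Step 5: the Jacobian.** Since $\bar\lambda$ is positive on $F$, (6) provides a fixed vector $b^*$ with

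$$\xi=\dot A^\top\bar\lambda+A^\top\mathrm{diag}(\bar\lambda)\,b^*.$$

Put $v_t=\dot w_t-\xi\log t$. By (3), $v_t$ obeys the recursion of Lemma 5 from $t=3$, with

$$b_t=(A\xi+\dot A\hat w)\log t+\dot A(w_t-\hat w\log t)+b^*,$$

$$c_t=\dot A^\top\Big(\alpha p_t-\frac{\bar\lambda}t\Big)+A^\top\Big(\alpha H_t-\frac{\mathrm{diag}(\bar\lambda)}t\Big)b^*+O(t^{-2}).$$

We have $H_t=\mathrm{diag}(p_t)+O(G_t^2)$, so (8) gives $\sum\|c_t\|=O(\varrho_N)$.

By (5), the coordinates of $b_t$ in $\mathcal I$ are $O(\log\log t)$. The other coordinates are $O(\log t)$ and carry weights $p_{t,j}=O(t^{-1-c})$. Lemmas 1(b) and 4 give $\sum\alpha\|b_t\|_{H_t}^2=O(\varrho_N^2)$. Lemma 5 therefore gives $\|v_N\|=O(\varrho_N)$. Applying this to each coordinate direction proves the first limit.

**Step 6: the meta gradient.** For one query example, consider the functions $g_j=-\langle a_j,\hat w\rangle$ together with $g_0=0$. By the density theorem, at almost every $\phi$ any two of them that are equal have equal gradients. Their maximum is then differentiable, with the gradient of any maximizer.

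The loss of this example is the log-sum-exp of numbers $g_j\log N+O(\log\log N)$. By Step 5, their gradients are $\nabla g_j\log N+O(\varrho_N)$. The non-maximizers have total softmax weight $O(N^{-c})$ for some $c>0$. This proves the second limit.

Finally, $\partial w_N/\partial w$ is a product of matrices of norm at most one, and $\|\nabla_wL_{\mathcal D}\|\le1$. Hence $\|\nabla_wf\|\le1$. ∎

## D Proofs in Section 3.3: Nonconvex Inner Loop

### D.1 Networks Satisfying the Assumptions

Let $o_1=W_1x(\phi)+b_1$ and $o_{l+1}=W_{l+1}\sigma(o_l)+b_{l+1}$, with logits $o_D$. For softplus, GELU and SiLU, the functions $\sigma'$, $\sigma''$, $\sigma'''$, $u\sigma'(u)-\sigma(u)$ and $\sigma-\mathrm{ReLU}$ are bounded.

**Assumption 2.** Along a unit direction in $w$, induction gives $o_l=O(\rho^l)$ and $\dot o_l=O(\rho^{l-1})$. Moreover $\ddot o_1=0$ and

$$\ddot o_{l+1}=2\dot W_{l+1}\sigma'\dot o_l+W_{l+1}(\sigma''\dot o_l^2+\sigma'\ddot o_l)=O(\rho^{2l-1}).$$

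The operator $\mathsf E=\langle w,\nabla_w\rangle$ satisfies $\mathsf Eo_1=o_1$ and $\mathsf Eo_{l+1}=o_{l+1}+W_{l+1}\sigma'(o_l)\mathsf Eo_l$. Induction gives $\mathsf Eo_l=l\,o_l+O(\rho^{l-1})$. The remaining polynomial bounds follow from the chain rule. This is Assumption 2 with $\nu=D-1$.

**Assumption 3.** Let $w^\circ$ have norm at most $1/2$, zero biases and a zero last layer. Suppose that, with ReLU activations, its last hidden feature matrix has full column rank and least singular value at least $\sigma_0$, for every support set and every $\phi$ in a closed convex set $\Phi$. Let

$$\Theta=\{w:\|w-Rw^\circ\|\le c'R\}\times\Phi.$$

Within distance $(c'+\gamma)R$ of $Rw^\circ$, the actual last hidden features equal $R^{D-1}$ times the ReLU features, up to $O(R^{D-2}+(c'+\gamma)R^{D-1})$. For small $c',\gamma$ and large $R$, the last-layer blocks of $\nabla_wm_j$ thus have margin $\sigma_0R^{D-1}/(2\sqrt n)$. The initial loss is at most $n\log Y+O(c'R^D)$. Choosing $\gamma$ small, then $c'$ small, then $R$ large gives Assumption 3 for every labeling.

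### D.2 Auxiliary Lemma

Put $\theta=\gamma^2/(4\cdot3^D)$. Choose $R_*\ge3$ so that every $x\ge R_*$ satisfies

$$\theta x\ge C+1,\qquad C^2(2x)^{2D-2}e^{-\theta x^D}\le e^{-\theta x^D/2}\le x^{-2},\qquad(1-2x^{-2})(1+x^{-1})\ge(1+x^{-2})^{D-1}.\tag{9}$$

Define

$$\delta_t=\|w_{t+1}-w_t\|,\qquad R_t=R+\sum_{t'<t}\delta_{t'},\qquad g_t=\frac{\|\nabla L(w_t)\|}{G_t},\qquad\eta_t=\alpha G_tC^2(2R_t)^{2D-2}.$$

Then $\|w_t\|\le R_t$ and $\delta_t=\alpha G_tg_t\le\eta_t$.

**Lemma 6.** Under Assumptions 2 and 3, $\eta_t\le1/8$ and $g_t\ge\theta R_t^{D-1}$ for all $t$. Moreover,

$$R_N\le\max\{3R,\ (2\theta^{-1}\log N)^{1/D}\}+2.$$

*Proof.* **Step 1: one step.** Suppose $\eta_t\le1/8$. On the segment from $w_t$ to $w_{t+1}$, the norm of $w$ is at most $2R_t$ and each gap changes by at most $\eta_t$. Thus $G\le2G_t$ there. Since

$$\nabla^2L=(\partial_wm)^\top H\,\partial_wm-\sum_jp_j\nabla_w^2m_j,\tag{10}$$

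we obtain $\alpha\|\nabla^2L\|\le4\eta_t$ on the segment. Consequently,

$$L_t-L_{t+1}\ge(1-2\eta_t)\,\alpha\|\nabla L(w_t)\|^2.\tag{11}$$

Define the smoothed margin $s_t=-\log(e^{L_t}-1)$. It satisfies $-L_t\le s_t\le\min_jm_j(w_t)$ and $G_t\le L_t\le e^{-s_t}$. As a function of $L$ it is convex, with derivative $-1/(1-e^{-L})$. Lemma 1(a) and (11) give

$$s_{t+1}-s_t\ge(1-2\eta_t)\,g_t\delta_t.\tag{12}$$

**Step 2: near the initialization.** Let $T$ be the first time at which $R_T>(1+\gamma)R$, with $T=\infty$ if there is none. For $t<T$ we have $\|w_t-w_0\|\le\gamma R$ and $R_t\le2R$. Assumption 3 gives $\eta_t\le1/8$ and $g_t\ge\gamma R^{D-1}\ge\theta R_t^{D-1}$.

If $T$ is finite, then $R_T\le3R$, and summing (12) gives

$$s_T\ge-\tfrac14\gamma^2R^D+\tfrac34\gamma^2R^D\ge2\theta R_T^D\ge\psi(R_T),\qquad\psi(x):=\theta x^D+(C+1)x^{D-1}.$$

**Step 3: all later times.** We show that $s_t\ge\psi(R_t)$ is preserved. When it holds, (9) gives $\eta_t\le e^{-\theta R_t^D/2}\le R_t^{-2}\le1/8$. Assumption 2 gives $-\langle w_t,\nabla L(w_t)\rangle\ge G_t(D\,s_t-CR_t^{D-1})$. Hence

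$$g_t\ge\frac{D\,\psi(R_t)-CR_t^{D-1}}{R_t}=\psi'(R_t)+R_t^{D-2}\ge(1+R_t^{-1})\psi'(R_t).$$

The last step uses $\psi'(x)\le2D\theta x^{D-1}\le x^{D-1}$ for $x\ge R_*$. In particular $g_t\ge\theta R_t^{D-1}$. By (9), (12) and $\delta_t\le R_t^{-2}$,

$$s_{t+1}-s_t\ge(1+R_t^{-2})^{D-1}\psi'(R_t)\,\delta_t\ge\psi'(R_{t+1})\,\delta_t\ge\psi(R_{t+1})-\psi(R_t).$$

This closes the induction.

Every step has length at most one. Once $R_t$ reaches the maximum in the statement, every step has length at most $e^{-\theta R_t^D/2}\le1/N$. The bound on $R_N$ follows. ∎

### D.3 Proof of Proposition 2

**Step 1: upper bound.** We show that the inner loop is $P$-tame for some $P=\mathcal P_N$. Take $P\ge4C(2R_N)^{D-1}$. Within $1/P$ of $w_t$ we then have $\|w\|\le2R_t$ and $G\le2G_t$. The first term of (10) is positive semidefinite, so we may take

$$\kappa_t=2\alpha G_tC(2R_t)^{D-2+\nu}\le\frac{4^DC}\theta\,\delta_tR_t^{\nu-1}.$$

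The inequality uses $\alpha G_t=\delta_t/g_t$ and Lemma 6.

For $\nu=0$, we have $\sum_{t<N}\delta_t/R_t\le2\log(R_N/R)$. For $\nu=D-1$, we have $\sum_{t<N}\delta_tR_t^{D-2}\le R_N^{D-1}$. Since $R_N=O(\log^{1/D}3N)$, both cases give $\exp(\sum\kappa_t)\le\mathcal P_N$.

By (11), Lemma 1(c) applies with $g=\theta$, so $\alpha G_t=O(1/(t+1))$. Equation (2) holds with $Q=C(2R_N)^q$. The query derivatives are also polynomial in $R_N$. Finally, $\|\partial_wV(w_t)\|\le4\eta_t\le1/2$. The loop is therefore $\mathcal P_N$-tame, and Lemma 2 proves the upper bounds.

**Step 2: lower bound.** Take $w=(u,v)$, no $\phi$, and one support example with gap $m=u^D+\chi(u,v)$, where

$$\chi=\tfrac b2u^{D-2}v^2\quad(\nu=0),\qquad\qquad\chi=u\log\cosh(u^{D-2}v)\quad(\nu=D-1).$$

In the first case $b>0$ is arbitrary, and in the second we set $b=1$. Both gaps satisfy Assumption 2. For the second, this follows by differentiation, since $x\tanh x-\log\cosh x$ is bounded.

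Start at $(R,0)$. Within distance $R/2$ of this point, $m\ge(R/2)^D$. The third inequality of Assumption 2 then gives $\|\nabla m\|\ge2^{-D-1}R^{D-1}$ for large $R$. Assumption 3 thus holds with $\gamma=2^{-D-1}$ and any fixed admissible $\alpha$.

The function $\chi$ is even in $v$ and vanishes at $v=0$, with $\partial_v^2\chi(u,0)=b\,u^{D-2+\nu}$. The trajectory therefore has $v_t=0$ and $u_{t+1}-u_t=\delta_t=\alpha p_tD\,u_t^{D-1}$, and

$$\frac{\partial v_N}{\partial v_0}=\prod_{t<N}\Big(1+\frac bD\,u_t^{\nu-1}\delta_t\Big).$$

Each factor is at most $3/2$, because $\alpha\|\nabla^2L(w_t)\|\le1/2$. Also $u_{t+1}\le2u_t$. The logarithm of the product is therefore at least

$$c_D\,b\int_R^{u_N}u^{\nu-1}\,du,$$

where $c_D>0$ depends only on $D$.

Furthermore $u_{t+1}^D-u_t^D\ge\alpha p_t\ge\frac\alpha2e^{-u_t^D}$, so $u_N^D\ge\log(\alpha N/2)$. With the query gap $u^{D-1}v$,

$$\Big|\frac{\partial f}{\partial v_0}\Big|=\tfrac12u_N^{D-1}\frac{\partial v_N}{\partial v_0}.$$

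This gives both lower bounds, on taking $b$ large when $\nu=0$. ∎

### D.4 Proof of Theorem 3

By Lemma 6 and Assumption 2, $L^{meta}(z_0)\le\mathcal P_N$. Proposition 2 and Lemma 3 give the rate for $h=0$.

Appendix D.3 shows that all inner loops are $P$-tame for a common $P=\mathcal P_N$. Take $h=\sqrt\epsilon/(6P^{15})$. By Lemmas 2 and 3, $K$ and $B$ of size $\mathcal P_N/\epsilon$ suffice. The total cost is $O(KBh^{-1}\log2N)\le\mathcal P_N\,\epsilon^{-5/2}$. ∎
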